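# The Random Energy Model and the limits of superconcentration. Applications to the positivity of the overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the fluctuations of the free energy of a Gaussian field with unit variances can be. When the correlations are nonnegative, the Random Energy Model has the smallest variance, for every number of states and every temperature, whatever the external field of the competing model. For arbitrary correlations, we prove an asymptotic lower bound with the optimal constant, in terms of the energy of typical states, as this energy tends to infinity. The second result rests on a positivity principle for the overlap that needs no Ghirlanda–Guerra perturbation and remains valid at zero temperature. In particular, we answer a question raised by Panchenko in 2007.

## 1. Introduction

A function of a Gaussian vector is superconcentrated, in the sense of Chatterjee [Cha], when its variance is much smaller than Poincaré's inequality predicts. Tanguy [Tan] derived such estimates from a reversed Bakry–Émery criterion, valid for one particular function. He applied it to the free energy of the Random Energy Model (REM) and of fields with nonnegative correlations. We ask how far improvements of this kind can go. The answer again comes from a functional inequality that runs in the reverse direction.

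Let $X=(X_i)_{i\le n}$ be a centered Gaussian vector with covariance matrix $M$, and let $a\in\mathbb R^n$ be an external field. Set

$$F_\beta=\frac1\beta\log\sum_{i=1}^n e^{\beta(X_i+a_i)},\qquad F_\infty=\max_{i\le n}(X_i+a_i).$$

The bracket $\langle\cdot\rangle$ is the Gibbs average over $i$. For $\beta=\infty$, it is the average over maximizers. The REM corresponds to $M=\mathrm{Id}$ and $a=0$, and its free energy is written $F^{\rm REM}_{n,\beta}$. Finally, $G$ is an independent standard Gumbel variable, so that $\mathrm{Var}(G)=\pi^2/6$.

**Theorem 1.1.** *Assume that $M_{ii}=1$ and $M_{ij}\ge0$ for all $i,j$. Let $0<\beta\le\infty$.*

1. *For every $a$, the monotone map that sends the law of $F_\beta+G/\beta$ to that of $F^{\rm REM}_{n,\beta}+G/\beta$ is $1$-Lipschitz. In particular,*
$$\mathrm{Var}(F_\beta)\ge\mathrm{Var}(F^{\rm REM}_{n,\beta}).$$
2. *If $a=0$ and $\mathbb EF_\beta\le\mathbb EF^{\rm REM}_{k,\beta}$ for some integer $k\geq 1$, then $\mathrm{Var}(F_\beta)\ge\mathrm{Var}(F^{\rm REM}_{k,\beta})$.*

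*Remark.* Slepian's inequality, and the recent comparison with the regular simplex [Mul], concern the location of the maximum. Theorem 1.1 concerns its spread. The sign condition cannot be dropped: for $n=2$, $X_2=-X_1$ and $\beta=\infty$, the two variances are $1-2/\pi$ and $1-1/\pi$.

Asymptotically, the sign condition is not needed, and the number of states plays no role.

**Theorem 1.2.** *Consider a sequence of models with $M_{ii}=1$. The number of states, the correlations, the field $a$ and $\beta\in(0,\infty]$ may all vary. Assume that, for some numbers $m\to\infty$,*

$$\mathbb E\big\langle (X_i/m-1)_+\big\rangle\to0 .$$

*Then*

$$\liminf\ m^2\Big(\mathrm{Var}(F_\beta)+\frac{\pi^2}{6\beta^2}\Big)\ge\frac{\pi^2}{6}.$$

*If this quantity converges to $\pi^2/6$, then $m(F_\beta+G/\beta)$, once centered, converges in law to $G-\mathbb EG$.*

*Remark.* For $a=0$ and $\beta=\infty$, Poincaré's inequality allows the choice $m=\mathbb E\max_iX_i$. Hence, uniformly over centered Gaussian vectors with unit variances,

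$$\mathrm{Var}\big(\max_iX_i\big)\,\big(\mathbb E\max_iX_i\big)^2\ge\frac{\pi^2}{6}-o(1)\qquad\text{as }\mathbb E\max_iX_i\to\infty .$$

Independent variables show that the constant is optimal. Ding, Eldan and Zhai [DEZ, Theorem 1.8] proved this with an unspecified constant; see also [CCK, Gie].

To remove the sign condition, we show that typical states are almost never negatively correlated.

**Theorem 1.3.** *For all $\varepsilon>0$ and $L\ge1$, there is $m_0$ with the following property. Assume that $M_{ii}\le1$, and that a real number $m$ satisfies*

$$m_0\le m\le\beta\le\infty,\qquad \mathbb E\langle X_i\rangle\le Lm .$$

*Let $X'$ be a copy of $X$, jointly Gaussian with it, with cross covariance $\rho M$, where $1-L/m^2\le\rho\le1$. Draw $I$ and $I'$ independently from the Gibbs measures of $X+a$ and $X'+a$. Then*

$$\mathbb E\,(M_{II'})_-\le\varepsilon .$$

*Remark.* When $\beta<\infty$, integration by parts gives $\mathbb E\langle X_i\rangle\le\beta$, so one may take $m=\beta$. The conclusion then holds for all large $\beta$, uniformly in $n$, $M$ and $a$.

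Talagrand's positivity principle [Tal2, Section 6.6] obtains nonnegative overlaps after adding $p$-spin perturbations of every order. Panchenko [Pan, General remarks (i)] asked whether a linear Gaussian field suffices, for an arbitrary measure on the sphere and with a strength independent of the dimension. Theorem 1.3 shows that it does (Corollary 6.1). Our proof gives no explicit value of $m_0$.

Section 2 collects the tools. Sections 3, 4 and 5 prove Theorems 1.1, 1.3 and 1.2, in this order. Section 6 contains applications to spin glasses.

## 2. Framework and tools

We write $X_i=v_i\cdot g$, where $v_i\in\mathbb R^d$ and $M_{ij}=v_i\cdot v_j$. The letter $g$ always denotes a standard Gaussian variable or vector. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a random vector $\xi$, we set $\|\xi\|^2=\mathbb E|\xi|^2$.

### 2.1. Semigroup interpolation

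Let $P_th(z)=\mathbb Eh(z+\sqrt t\,g)$ be the heat semigroup, which is the Ornstein–Uhlenbeck semigroup up to a change of time and scale. Let $\Gamma(h)=|\nabla h|^2$, let $W$ be a standard Brownian motion, and put $S(q)=q\log(1/q)$.

For measurable $h:\mathbb R^d\to[0,1]$ and $N>0$, de Bruijn's formula (cf. [BGL]) reads

$$S\big(\mathbb Eh(W_N)\big)=\mathbb ES\big(h(W_N)\big)+\frac12\int_0^N\mathbb E\Big[\frac{\Gamma(P_th)}{P_th}(W_{N-t})\Big]dt, \tag{2.1}$$

with the convention $0/0=0$. The logarithmic Sobolev inequality follows from an upper bound on the integrand. We will bound it from below.

### 2.2. Gumbel variables

Let $(G_i)$ be independent standard Gumbel variables. Given $X$, the variable $\max_i(X_i+a_i+G_i/\beta)$ has the law of $F_\beta+G/\beta$, and the maximizing index has the Gibbs law. For $\beta<\infty$,

$$\mathbb P(F_\beta+G/\beta\le u)=\mathbb E\exp\Big(-\sum_ie^{\beta(X_i+a_i-u)}\Big). \tag{2.2}$$

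### 2.3. Transport and estimation

Section 4 uses three classical facts.

- Talagrand's inequality [Tal1]: if $\gamma=\mathcal N(z,T\,\mathrm{Id})$, then $W_2^2(\nu,\gamma)\le2T\,H(\nu\,|\,\gamma)$ for every probability measure $\nu$. Here $W_2$ is the quadratic transport distance and $H$ the relative entropy.
- The Maurey–Pisier inequality [Pis]: if $x,x'$ are independent with law $\mathcal N(z,t\,\mathrm{Id})$ and $c:\mathbb R^d\to\mathbb R^d$ is smooth and Lipschitz, then
$$\mathbb E|c(x)-c(x')|\le\tfrac\pi2\sqrt t\ \mathbb E\|\nabla c(x)\|_{\rm HS}.$$
- The formula of Guo, Shamai and Verdú [GSV]: let $\xi$ be bounded and independent of $g$, and set $\mathrm{mmse}(s)=\|\xi-\mathbb E[\xi\mid s\xi+g]\|^2$. The mutual information between $\xi$ and $s\xi+g$ equals $\int_0^sw\,\mathrm{mmse}(w)\,dw$.

The next lemma is a penalized form of the area identity used by Zadik [Zad]; see also [PZ].

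**Lemma 2.1.** *Let $\xi$ take values in the unit ball $\mathbb B$. Let $D:\mathbb B\to[0,\infty]$ be convex and lower semicontinuous, with $D(0)=0$, and set $D^*(y)=\sup_{u\in\mathbb B}(u\cdot y-D(u))$. Then*

$$\int_0^\infty\mathrm{mmse}(s)\,ds\le2\,\mathbb ED(\xi)+2\,\mathbb ED^*(g).$$

*Proof.* The function

$$\Xi(s)=\mathbb E\sup_{u\in\mathbb B}\Big\{u\cdot g-D(u)-\frac s2|u-\xi|^2\Big\}$$

is convex, with $\Xi(0)=\mathbb ED^*(g)$ and $\Xi(s)\ge-\mathbb ED(\xi)$. For $s>0$, the maximizer $\hat u$ is unique and is a function of $s\xi+g$. Hence $-\Xi'(s)=\frac12\|\hat u-\xi\|^2\ge\frac12\mathrm{mmse}(s)$ for almost every $s$. It remains to integrate. ∎

## 3. A reverse entropy inequality

We assume $\beta<\infty$ in Sections 3.1 and 3.2.

### 3.1. The model with one state

Set

$$\chi(s)=\exp(-e^{\beta s}),\qquad\Psi(b)=\mathbb E\chi(g-b),\qquad\psi=-\log\Psi,\qquad\ell=-\psi'.$$

The function $\psi$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. By (2.2), the variable $F^{\rm REM}_{k,\beta}+G/\beta$ has distribution function $\Psi^k$.

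**Lemma 3.1.** *The ratio $\ell/\psi$ is nondecreasing. The function $J=\ell\circ\psi^{-1}$ is concave and nondecreasing on $(0,\infty)$.*

*Proof.* We first show that $\ell$ is log-concave. A Gaussian shift gives $\Psi'(b)=\beta e^{\beta^2/2-\beta b}\Psi(b-\beta)$, whence

$$(\log\ell)''(b)=\psi''(b)-\psi''(b-\beta).$$

It is therefore enough to prove $\psi'''\le0$, an inequality of GHS type (cf. [EMN]).

Up to a constant, $\psi(b)=b^2/2-\log\int e^{-V}$, where $V(y)=y^2/2+by+e^{\beta y}$. Thus $\psi'''(b)$ is the third central moment of the density $p\propto e^{-V}$. Let $\mu$ be its mean and set $\Delta(y)=p(\mu+y)-p(\mu-y)$, so that $\int_0^\infty y\Delta=0$.

Since $V''$ increases, $y\mapsto V(\mu-y)-V(\mu+y)$ is concave on $\mathbb R_+$. It vanishes at $0$ and tends to $-\infty$. So $\Delta\ge0$ on some interval $[0,y_0]$ and $\Delta\le0$ afterwards. Consequently

$$\psi'''(b)=\int_0^\infty y\,(y^2-y_0^2)\,\Delta(y)\,dy\le0 .$$

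By log-concavity, $\psi(b)/\ell(b)=\int_0^\infty\ell(b+s)/\ell(b)\,ds$ is nonincreasing. Also, $J'(\psi(b))=-(\log\ell)'(b)$ is nondecreasing in $b$, so $J$ is concave. A positive concave function on $(0,\infty)$ is nondecreasing. ∎

### 3.2. Comparison with one state

Let $Q(u)=\mathbb P(F_\beta+G/\beta\le u)$ and $U=-\log Q$.

**Proposition 3.2.** *Assume that $M_{ii}=1$ and $M_{ij}\ge0$. For every $u$, there are positive measures $\theta_i$ on $(-\infty,u-a_i]$, each of mass at most one, such that*

$$-U'(u)=\sum_{i=1}^n\int\ell\,d\theta_i,\qquad U(u)\ge\sum_{i=1}^n\int\psi\,d\theta_i .$$

*Proof.* Put $b_i=u-a_i$ and

$$h(x)=\prod_j\chi(v_j\cdot x-b_j),\qquad h_i(x)=\beta e^{\beta(v_i\cdot x-b_i)}h(x).$$

Then

$$Q=\mathbb Eh(g),\qquad Q'=\sum_i\mathbb Eh_i(g),\qquad\nabla h=-\sum_ih_iv_i,\qquad S(h)=\frac1\beta\sum_ih_i .$$

*Step 1. Along each $v_i$, the function $h$ is a mixture of translates of $\chi$.* Fix $i$ and write $x=sv_i+y$ with $y\perp v_i$. The $j$-th factor of $h$ is $\exp(-c_je^{\beta M_{ij}s})$, where $c_j=e^{\beta(v_j\cdot y-b_j)}$.

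For $0<M_{ij}\le1$, take independent positive stable variables $Z_j$ with $\mathbb Ee^{-wZ_j}=\exp(-w^{M_{ij}})$. In particular, $Z_i=1$. Then

$$h(x)=\exp\Big(-\sum_{j:M_{ij}=0}c_j\Big)\ \mathbb E\exp\Big(-e^{\beta s}\sum_{j:M_{ij}>0}c_j^{1/M_{ij}}Z_j\Big).$$

Write the last sum as $e^{-\beta b}$. It contains the term $c_i=e^{-\beta b_i}$, so $b\le b_i$. We obtain finite measures $\nu^i_y$ on $(-\infty,b_i]$ such that

$$h(x)=\int\chi(s-b)\,\nu^i_y(db),\qquad h_i(x)=-\int e^{\beta(b-b_i)}\chi'(s-b)\,\nu^i_y(db). \tag{3.1}$$

*Step 2. A pointwise lower bound on $\Gamma$.* The heat semigroup acts separately on $s$ and on $y$. Let $\chi_t=P_t\chi$ and $\lambda_t=-\chi_t'/\chi_t$. Let $\nu^i_{t,y}$ be the result of applying the semigroup to $y\mapsto\nu^i_y$. With $\chi_t$ and $\lambda_t$ evaluated at $s-b$,

$$P_th=\int\chi_t\,d\nu^i_{t,y},\qquad-v_i\cdot\nabla P_th=\int\lambda_t\chi_t\,d\nu^i_{t,y},\qquad P_th_i=\int e^{\beta(b-b_i)}\lambda_t\chi_t\,d\nu^i_{t,y}.$$

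The function $b\mapsto\lambda_t(s-b)$ is nonincreasing, because $\chi_t$ is log-concave. On the other hand, with $Z=e^{\beta(s+\sqrt tg)}$ and $w=e^{-\beta b}$,

$$e^{\beta b}\lambda_t(s-b)=\beta\,\frac{\mathbb E[Ze^{-wZ}]}{\mathbb E[e^{-wZ}]}.$$

This is nondecreasing in $b$, because Laplace transforms are log-convex. Chebyshev's association inequality, under the probability measure proportional to $\chi_t\,d\nu^i_{t,y}$, gives

$$\frac{P_th_i\,(-v_i\cdot\nabla P_th)}{P_th}\ge\int e^{\beta(b-b_i)}\,\frac{(\chi_t')^2}{\chi_t}(s-b)\ \nu^i_{t,y}(db). \tag{3.2}$$

The sum over $i$ of the left-hand sides is $\Gamma(P_th)/P_th$.

*Step 3. Integration.* Evaluate (3.2) at $x=W_{1-t}$. Then $s$ and $y$ are independent, and $\bar\nu^i=\mathbb E\nu^i_{t,y}$ does not depend on $t$. By (3.1) and the identity $S(\chi)=-\chi'/\beta$, we also have

$$\mathbb ES(h(g))=\sum_i\int e^{\beta(b-b_i)}\,\mathbb ES\big(\chi(g-b)\big)\,\bar\nu^i(db).$$

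Apply (2.1) with $N=1$, first to $h$ and then to each $\chi(\cdot-b)$. This yields

$$S(Q)\ge\sum_i\int e^{\beta(b-b_i)}S(\Psi(b))\,\bar\nu^i(db).$$

Finally, (3.1) gives $Q=\int\Psi\,d\bar\nu^i$ for each $i$, and $Q'=\sum_i\int e^{\beta(b-b_i)}\Psi'\,d\bar\nu^i$. The measures

$$\theta_i(db)=Q^{-1}e^{\beta(b-b_i)}\Psi(b)\,\bar\nu^i(db)$$

have the required properties. ∎

### 3.3. Proof of Theorem 1.1

(1) Let $\kappa\le n$ be the total mass of $\sum_i\theta_i$. By Lemma 3.1, $J(s)/s$ is nonincreasing. Proposition 3.2 and Jensen's inequality therefore give

$$-U'\le\kappa J(U/\kappa)\le nJ(U/n). \tag{3.3}$$

The monotone map in the statement is $\Psi^{-1}(Q^{1/n})=\psi^{-1}(U/n)$. Its derivative is $-U'/(nJ(U/n))$, which lies in $[0,1]$. A $1$-Lipschitz map does not increase the variance, and the contribution $\pi^2/(6\beta^2)$ of $G$ cancels.

As $\beta\to\infty$, $\Psi$ converges to $\Phi$ and $Q$ converges to the distribution function of $F_\infty$. The latter is positive by Slepian's inequality. The maps thus converge pointwise, which settles the case $\beta=\infty$.

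(2) When $a=0$, the $\theta_i$ are carried by $(-\infty,u]$. Since $\ell/\psi$ is nondecreasing, $-U'(u)\le U(u)\,\ell(u)/\psi(u)$. In other words,

$$u\mapsto\frac{\log Q(u)}{\log\Psi(u)}\quad\text{is nondecreasing.} \tag{3.4}$$

For real $\kappa>0$, let $Y_\kappa$ have distribution function $\Psi^\kappa$. The second inequality in (3.3), with $k$ in place of $n$, shows that $Y_k$ is a $1$-Lipschitz image of $Y_\kappa$ when $\kappa\le k$. This fact and (3.4) both pass to the limit $\beta=\infty$, with $\Psi=\Phi$.

Let $Y=F_\beta+G/\beta$. Since $\mathbb EY_1\le\mathbb EY\le\mathbb EY_k$, there is $\kappa\in[1,k]$ with $\mathbb EY_\kappa=\mathbb EY$. The function $\Psi^\kappa-Q$ then has integral zero. By (3.4), it is nonpositive to the left of some $u_0\in\mathbb R$ and nonnegative to the right. Hence

$$\mathrm{Var}(Y)-\mathrm{Var}(Y_\kappa)=2\int(u-u_0)(\Psi^\kappa-Q)(u)\,du\ge0 .$$

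Since $\mathrm{Var}(Y_\kappa)\ge\mathrm{Var}(Y_k)$, the proof is complete. ∎

*Remark.* For $\beta=\infty$, Neeman's noise stability inequality [Nee] implies a discrete version of (3.4). It compares levels $u$ and $u'$ such that $\Phi(u')$ is an integer power of $\Phi(u)$.

## 4. Positivity of the overlap

We now prove Theorem 1.3. The idea is to reveal most of the disorder, and to run a Markov chain that alternately resamples the remaining disorder and the state. A state is split into its long-time average along this chain and a remainder. The two replicas have nearly the same average. The remainder has an almost nonnegative scalar product with every nearly optimal state.

### 4.1. A Dirichlet form on the states

For a fixed model, $\mathbb E\langle X_i\rangle$ and $\mathbb E(M_{II'})_-$ converge as $\beta\to\infty$. After doubling $L$, we may therefore assume that $\beta<\infty$.

Put $N=m^2$, $\alpha=\beta/m\ge1$ and $t=N(1-\rho)\le L$. Replace $a$ by $ma$ and set

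$$f(y)=\frac1\alpha\log\sum_ie^{\alpha(v_i\cdot y+a_i)},\qquad p_i(y)=e^{\alpha(v_i\cdot y+a_i-f(y))}.$$

The function $f$ is convex and $1$-Lipschitz.

Let $W,W'$ be Brownian motions that agree until time $N-t$ and then evolve independently. Set $x=W_N$ and $x'=W'_N$. Given both paths, draw $I\sim p(x)$ and $I'\sim p(x')$ independently, and put $\sigma=v_I$, $\tau=v_{I'}$. The hypothesis reads $\mathbb E[\sigma\cdot x]\le LN$.

Consider any sequence of such models with $L$ fixed and $N\to\infty$. Let $\mathrm{Lim}$ denote the limit along a fixed free ultrafilter. It suffices to prove that

$$\mathrm{Lim}\ \mathbb E(\sigma\cdot\tau)_-=0 .$$

For $L\le T\le N$, let $z_T=W_{N-T}$, and let $\mathcal G_T$ be generated by $(W_s)_{s\le N-T}$. Let $\mathcal H_T$ be the space of square integrable random vectors $\xi=\xi(I)$, where each $\xi(i)$ is $\mathcal G_T$-measurable. These spaces decrease with $T$. Write $\Pi_T=\mathbb E[\,\cdot\mid\mathcal G_T,I]$ and

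$$\langle\xi\rangle=\sum_ip_i(x)\xi(i),\qquad\langle\xi\rangle'=\sum_ip_i(x')\xi(i),\qquad\mathcal E(\xi,\eta)=\alpha\,\mathbb E\big[(\xi-\langle\xi\rangle)\cdot(\eta-\langle\eta\rangle)\big].$$

Note that $\langle\xi\rangle=\mathbb E[\xi\mid W]$, and that the form $\mathcal E$ does not depend on $T$.

On $\mathcal H_T$ we have $\mathcal E(\xi,\eta)=\mathbb E[\xi\cdot A_T\eta]$, where $A_T=\alpha(1-K_T)$ and $K_T\xi=\Pi_T\langle\xi\rangle$. Given $\mathcal G_T$, the operator $K_T$ is a Markov kernel on the states, reversible for the law of $I$. Gaussian integration by parts gives

$$A_T\sigma=\frac1T\,\Pi_T(x-z_T),\qquad\mathcal E(\sigma,\sigma)=\frac1N\,\mathbb E[\sigma\cdot x]\le L. \tag{4.1}$$

By convexity, $\mathbb E[f(x)\mid\mathcal G_T]-f(z_T)$ is nonnegative, and its mean is at most $\mathbb E[\nabla f(x)\cdot(x-z_T)]\le LT$. Together with Poincaré's inequality, this gives

$$\mathbb E|f(x)-f(z_T)|\le LT+\sqrt T\le2LT. \tag{4.2}$$

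Fix $r\in(0,1]$. For any random vector $\zeta$ with $|\zeta|\le1$, define

$$R_T\zeta=(1+A_T/r)^{-1}\Pi_T\zeta=\frac r{r+\alpha}\sum_{k\ge0}\Big(\frac\alpha{r+\alpha}\Big)^kK_T^k\,\Pi_T\zeta .$$

The series and the spectral theorem show that

$$|R_T\zeta|\le1,\qquad\mathcal E(R_T\zeta,R_T\zeta)\le r,\qquad\|A_TR_T\zeta\|\le r. \tag{4.3}$$

**Lemma 4.1.** *For every sequence of random vectors with $|\zeta|\le1$,*

$$\lim_{T\to\infty}\ \sup_{T'\ge T}\ \mathrm{Lim}\,\|R_T\zeta-R_{T'}\zeta\|=0 .$$

*Proof.* For the scalar product $\mathbb E[\xi\cdot\eta]+\mathcal E(\xi,\eta)/r$, the vector $R_T\zeta$ represents the functional $\eta\mapsto\mathbb E[\zeta\cdot\eta]$ on $\mathcal H_T$. Hence $R_{T'}\zeta$ is its orthogonal projection on $\mathcal H_{T'}$, and

$$\|R_T\zeta-R_{T'}\zeta\|^2\le\mathbb E[\zeta\cdot R_T\zeta]-\mathbb E[\zeta\cdot R_{T'}\zeta].$$

The function $T\mapsto\mathrm{Lim}\,\mathbb E[\zeta\cdot R_T\zeta]$ is thus nonincreasing. It takes values in $[0,1]$, so it converges. ∎

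### 4.2. Nearly optimal vectors

We measure the lack of optimality of a vector $u$ by

$$D_T(u)=\sup_{y\in\mathbb R^d}\big\{u\cdot(y-z_T)-(f(y)-f(z_T))_+\big\}.$$

This function is nonnegative, convex, lower semicontinuous and $\mathcal G_T$-measurable, and it vanishes at $0$. By Jensen's inequality, $\mathbb ED_T(\zeta)$ does not increase when $\zeta$ is replaced by a conditional expectation given a $\sigma$-field containing $\mathcal G_T$. In particular,

$$\mathbb ED_T(R_T\zeta)\le\mathbb ED_T(\zeta). \tag{4.4}$$

**Definition.** A sequence of random vectors $\zeta$ with $|\zeta|\le1$ is *admissible* if there are constants $C$ and $T_0\geq L$, independent of the model, such that $\mathbb ED_T(\zeta)\le CT$ for $T_0\le T\le N$.

**Lemma 4.2.** *Let $\phi$ be a function of $(W,W',I,I')$ with values in $[0,1]$. Then $\mathbb E[\phi\tau\mid W,W',I]$ is admissible. So is $\phi\,\langle R_{T_1}\sigma\rangle'$, for each fixed $T_1\geq L$.*

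*Proof.* The first vector has the form $\zeta=\sum_jp_j(x')\phi_jv_j$ with $0\le\phi_j\le1$. Put $w=\sum_jp_j(x')\phi_j$. For every $y$, Jensen's inequality gives

$$\zeta\cdot(y-x')\le w\big(f(y)-f(x')\big)+\frac{S(w)}\alpha\le\big(f(y)-f(x')\big)_++1 .$$

The vector $\nabla f(x')-\zeta$ has the same form. Apply this bound to it with $y=z_T$, and add the two inequalities. We get

$$D_T(\zeta)\le\nabla f(x')\cdot(x'-z_T)+2|f(x')-f(z_T)|+2 .$$

By (4.1) and (4.2), $\mathbb ED_T(\zeta)\le7LT$. The case $\phi=1$ and the symmetry between $x$ and $x'$ give $\mathbb ED_T(\langle\sigma\rangle)\le7LT$.

Next, $\langle R_{T_1}\sigma\rangle$ is a convex combination of the vectors $\langle K_{T_1}^k\sigma\rangle$. For $T\ge T_1$, these are obtained from $\langle\sigma\rangle$ by successive conditional expectations given $\sigma$-fields containing $\mathcal G_T$. The same bound therefore holds for $\langle R_{T_1}\sigma\rangle$, and by symmetry for $\langle R_{T_1}\sigma\rangle'$. Finally, $D_T(\phi u)\le D_T(u)$. ∎

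### 4.3. The main estimate

**Proposition 4.3.** *If $\zeta$ is admissible, then*

$$\liminf_{T\to\infty}\ \mathrm{Lim}\ \mathbb E\big[\zeta\cdot(\sigma-R_T\sigma)\big]\ge0 .$$

*Proof.* Let $T_0\le T\le T'$ and write

$$\xi=R_T\zeta,\qquad\xi'=R_{T'}\zeta,\qquad A=A_{T'},\qquad\mathcal G=\mathcal G_{T'},\qquad z=z_{T'},\qquad B=\frac{x-z}{T'} .$$

Since $\mathbb E[\zeta\cdot(\sigma-R_{T'}\sigma)]=\mathcal E(\xi',\sigma)/r$, we need a lower bound on $\mathcal E(\xi',\sigma)$. We will replace $\xi'$ by a nearby vector that carries little information about $x$.

*Step 1. Choice of a resolution.* Let $\mu(\theta)$ be the mean squared error of the best estimate of $\xi'$ from $\mathcal G$ and $\theta\sqrt{T'}\xi'+g$, where $g$ is independent of everything else. The mutual information of this channel, given $\mathcal G$, is $T'\iota(\theta)$, where $\iota(\theta)=\int_0^\theta s\mu(s)\,ds$.

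Apply Lemma 2.1 conditionally on $\mathcal G$, with $D=D_{T'}/\sqrt{T'}$. Since $D_{T'}^*(y)\le(f(z+y)-f(z))_+$, we obtain from (4.2) and (4.4) that

$$\int_0^\infty\mu(\theta)\,d\theta\le\frac2{T'}\Big(\mathbb ED_{T'}(\xi')+\mathbb E|f(x)-f(z)|\Big)\le C_0:=2C+4L .$$

By Fubini's theorem, $\int_0^\infty\iota(\theta)\theta^{-2}d\theta=\int_0^\infty\mu$. Take $\Theta>1$ so large that $\eta:=2C_0/\log\Theta\le1$. Averaging with respect to $d\theta/\theta$ produces $\theta\in[\Theta,\Theta^2]$ such that

$$\theta\mu(\theta)+\iota(\theta)/\theta\le\eta. \tag{4.5}$$

*Step 2. Smoothing.* Given $\mathcal G$, the operator $V=(1+A/\theta)^{-1}$ is a reversible Markov kernel. Draw $\tilde I$ from $V(I,\cdot)$ and set

$$\tilde\xi=\xi'(\tilde I),\qquad y=\theta\sqrt{T'}\,\tilde\xi+g,\qquad\hat\xi=\mathbb E[\tilde\xi\mid\mathcal G,y].$$

Given $\mathcal G$, the vectors $\tilde\xi$ and $\xi'$ have the same law, so $\|\hat\xi-\tilde\xi\|^2=\mu(\theta)\le\eta/\theta$. As $1-V=AV/\theta$, (4.3) gives

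$$\|\tilde\xi-\xi'\|^2=2\,\mathbb E[\xi'\cdot(1-V)\xi']\le2/\theta .$$

Therefore

$$\|\hat\xi-\xi\|\le3\theta^{-1/2}+\|\xi'-\xi\|. \tag{4.6}$$

By (4.1) and reversibility, $\mathbb E[B\mid\mathcal G,\tilde I,g]=(VA\sigma)(\tilde I)$. The spectral theorem gives $\|VA\sigma\|^2\le\theta\,\mathcal E(\sigma,\sigma)\le\theta L$. Hence

$$\big|\mathcal E(\xi',\sigma)-\mathbb E[\tilde\xi\cdot B]\big|=\frac1\theta\big|\mathbb E[A\xi'\cdot VA\sigma]\big|\le\sqrt{L/\Theta},\qquad\big|\mathbb E[(\tilde\xi-\hat\xi)\cdot B]\big|\le\sqrt{L\eta}. \tag{4.7}$$

*Step 3. Transport.* By data processing, the mutual information between $x$ and $y$ given $\mathcal G$ is at most $T'\iota(\theta)\le T'\eta\theta$. Apply Talagrand's inequality conditionally on $(\mathcal G,y)$. On an enlarged probability space, it provides a vector $\bar x$ with conditional law $\mathcal N(z,T'\mathrm{Id})$ such that

$$\|x-\bar x\|\le T'\sqrt{2\eta\theta}.$$

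Since $\hat\xi$ is a function of $(\mathcal G,y)$, we have $\mathbb E[\hat\xi\cdot(\bar x-z)]=0$. Using (4.6),

$$\mathbb E[\hat\xi\cdot B]=\frac{\mathbb E[\hat\xi\cdot(x-\bar x)]}{T'}\ge\frac{\mathbb E[\xi\cdot(x-\bar x)]}{T'}-5\sqrt\eta-2\Theta\|\xi'-\xi\|. \tag{4.8}$$

*Step 4. Near optimality of $\xi$.* By (4.1) and (4.3),

$$\mathbb E[\xi\cdot(x-z_T)]=T\,\mathcal E(\xi,\sigma)\ge-LT .$$

Given $\mathcal G$, the variables $f(x)$ and $f(\bar x)$ have the same law, with variance at most $T'$. Thus $\mathbb E|f(\bar x)-f(x)|\le2\sqrt{T'}$. The definition of $D_T$, with (4.2) and (4.4), now gives

$$\mathbb E[\xi\cdot(\bar x-z_T)]\le\mathbb ED_T(\xi)+\mathbb E|f(\bar x)-f(z_T)|\le(C+2L)T+2\sqrt{T'}.$$

Combining these two bounds with (4.7) and (4.8),

$$\mathcal E(\xi',\sigma)\ge-\sqrt{L/\Theta}-(5+\sqrt L)\sqrt\eta-2\Theta\|\xi'-\xi\|-\frac{(C+3L)T+2\sqrt{T'}}{T'} .$$

Take $\mathrm{Lim}$ and let $T'\to\infty$. Then let $T\to\infty$, using Lemma 4.1, and finally let $\Theta\to\infty$. ∎

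### 4.4. Proof of Theorem 1.3

Let $\phi=\mathbf 1_{\{\sigma\cdot\tau<0\}}$, $c=(R_T\sigma)(I)$ and $c'=(R_T\sigma)(I')$. Then

$$-(\sigma\cdot\tau)_-=\phi\,\tau\cdot(\sigma-c)+\phi\,c\cdot(\tau-c')+\phi\,c\cdot c'.$$

We take expectations, then $\mathrm{Lim}$, and then the lower limit as $T\to\infty$.

The first term gives a nonnegative contribution, by Lemma 4.2 and Proposition 4.3.

By symmetry, the second term has the same mean as $\phi\,c'\cdot(\sigma-c)$. We have $\|\sigma-c\|\le1$. Since $\alpha\ge1$, (4.3) gives

$$\|c'-\langle R_{T_1}\sigma\rangle'\|\le\|R_T\sigma-R_{T_1}\sigma\|+\sqrt r .$$

Apply Proposition 4.3 to $\phi\langle R_{T_1}\sigma\rangle'$, and let $T_1\to\infty$ using Lemma 4.1. The second contribution is at least $-\sqrt r$.

The third term is at least $-\frac14|c-c'|^2\ge-\frac12|c-c'|$. Put $\bar c(y)=\sum_ip_i(y)(R_T\sigma)(i)$. Its derivative at $x$ is $\alpha$ times the Gibbs covariance of $c$ and $\sigma$. Hence

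$$\mathbb E\|\nabla\bar c(x)\|_{\rm HS}\le\sqrt{\mathcal E(c,c)\,\mathcal E(\sigma,\sigma)}\le\sqrt{rL}.$$

Apply the Maurey–Pisier inequality conditionally on the path up to time $N-t$. This gives

$$\mathbb E|c-c'|\le2\sqrt r+\mathbb E|\bar c(x)-\bar c(x')|\le(2+2L)\sqrt r .$$

Altogether, $\mathrm{Lim}\,\mathbb E(\sigma\cdot\tau)_-\le(2+L)\sqrt r$. Since $r$ is arbitrary, the theorem follows. ∎

## 5. Fields with arbitrary correlations

We first work at zero temperature. Let $|v_i|=1$ and $f(y)=\max_i(v_i\cdot y+a_i)$. Put

$$x=W_N,\qquad Y=f(x),\qquad\sigma=\nabla f(x),\qquad\mathsf e=\sigma\cdot x/N,\qquad Q(u)=\mathbb P(Y\le u).$$

**Proposition 5.1.** *If $N\to\infty$ and $\mathbb E(\mathsf e-1)_+\to0$, then $\int(Q'-S(Q))_+\,du\to0$.*

The standard Gumbel law solves $Q'=S(Q)$.

*Proof.* *Step 1. Interpolation.* Let $Q_t(u,\cdot)=P_t\mathbf 1_{\{f\le u\}}$ and $z_t=W_{N-t}$. For bounded Borel functions $\phi$,

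$$\int\phi(u)\,\nabla Q_t(u,z)\,du=-\mathbb E[\phi(Y)\sigma\mid z_t=z].$$

Indeed, for continuous $\phi$ with compact support, this follows by differentiating $\int\phi(u)Q_t(u,z)\,du=\mathbb E\int_{f(z+\sqrt tg)}^\infty\phi$. The two sides therefore define the same vector measure.

Fix $\delta\in(0,1)$, $T>0$ and a Borel set $A\subset\mathbb R$. Use this identity with the coordinates of $\mathbf 1_A\mathbf 1_{\{Q_t\ge\delta\}}\nabla\log Q_t$, and insert the result in (2.1). We obtain

$$\int_AS(Q)\,du\ge\frac12\int_0^T\mathbb E\big[\mathbf 1_A(Y)\,\mathbf 1_{\Omega_t}\,d_t\big]\,dt, \tag{5.1}$$

where

$$d_t=-\sigma\cdot\nabla\log Q_t(Y,z_t),\qquad\Omega_t=\{Q_t(Y,z_t)\ge\delta\}.$$

The variable $Q_t(Y,z_t)$ is uniform on $[0,1]$, so $\mathbb P(\Omega_t^c)=\delta$.

*Step 2. Comparison with a half-space.* Fix $t>0$. Let $x'$ be as in Section 4, and put $Y'=f(x')$ and $\tau=\nabla f(x')$. Write $\mathbb P',\mathbb E'$ for conditioning on $W$, and set

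$$s=\sigma\cdot(x-z_t)/\sqrt t,\qquad s'=\sigma\cdot(x'-z_t)/\sqrt t .$$

The variable $s'$ is standard normal under $\mathbb P'$. By the Brownian bridge decomposition,

$$s=\sqrt t\,\mathsf e+\sqrt{1-t/N}\,g,\qquad g\text{ independent of }x. \tag{5.2}$$

Let $\mathcal C=\{f\le Y\}$ and $\mathcal C^-=\mathcal C-\mathbb R_+\sigma$. By convexity, $s'\le s$ whenever $x'\in\mathcal C^-$. Each line parallel to $\sigma$ meets $\mathcal C^-$ in a lower half-line, or not at all. The function $\lambda=\varphi/\Phi$ is decreasing, and $\lambda(w)=\mathbb E[-g\mid g\le w]$. Integrating line by line,

$$\mathbb E'[-s'\mathbf 1_{\mathcal C^-}(x')]\ge\lambda(s)\,\mathbb P'(x'\in\mathcal C^-).$$

Moreover, $\sqrt t\,d_t=\mathbb E'[-s'\mathbf 1_{\mathcal C}(x')]/\mathbb P'(x'\in\mathcal C)$. With $\kappa_t=\mathbb P'(x'\in\mathcal C^-\setminus\mathcal C)$, the Cauchy–Schwarz inequality gives

$$\sqrt t\,d_t\ge\lambda(s)-\sqrt{\kappa_t}/\delta\qquad\text{on }\Omega_t. \tag{5.3}$$

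*Step 3. We claim that $\mathbb E\kappa_t\to0$.* Suppose that $x'\in\mathcal C^-\setminus\mathcal C$. Then $x'+w\sigma\in\mathcal C$ for some $0<w\le\sqrt t(s-s')$. Since $f(x'+w\sigma)\ge Y'+w\,\sigma\cdot\tau$,

$$0<Y'-Y\le\sqrt t\,(s-s')_+\,(\sigma\cdot\tau)_- .$$

By (5.2) and Theorem 1.3, the right-hand side tends to zero in probability.

It remains to exclude small gaps $Y'-Y$, which we do by a shift along normals as in [Naz]. For $w\in[0,1]$, the map $y\mapsto y+w\nabla f(y)$ translates each open cell on which $f$ is affine into itself. It is thus injective off a null set, preserves volume, and raises $f$ by $w$. Where $\nabla f(y)\cdot(y-z_t)\le R$, with $R>0$, it multiplies the density of $x'$ by at least $e^{-(2R+1)/(2t)}$. Hence

$$\mathbb P'\big(0<Y'-Y\le\varepsilon,\ \tau\cdot(x'-z_t)\le R\big)\le e^{\frac{2R+1}{2t}}\int_0^1\mathbb P'(w<Y'-Y\le w+\varepsilon)\,dw\le\varepsilon\,e^{\frac{2R+1}{2t}}.$$

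The variable $\tau\cdot(x'-z_t)$ has the law of $\sqrt t\,s$, whose positive part is tight by (5.2). Letting $N\to\infty$, then $\varepsilon\to0$, then $R\to\infty$ proves the claim.

*Step 4. Conclusion.* The function $\lambda$ is decreasing and $1$-Lipschitz, so (5.2) gives

$$\lambda(s)\ge\lambda(\sqrt t+g)-\sqrt t\,(\mathsf e-1)_+-|g|\,t/N .$$

Insert this and (5.3) in (5.1), and recall that $g$ is independent of $Y$. By dominated convergence in $t$, uniformly in $A$,

$$\int_AS(Q)\,du\ge\mathbb P(Y\in A)\int_0^{\sqrt T}\mathbb E\lambda(w+g)\,dw-\sqrt{T\delta}\,\|\lambda(g)\|-o(1).$$

Now $\int_0^\infty\lambda(w+g)\,dw=-\log\Phi(g)$ has mean one. Take $A=\{Q'>S(Q)\}$, let $\delta\to0$, and then let $T\to\infty$. ∎

*Proof of Theorem 1.2.* Let $N=m^2$ and

$$Y=m\max_i(X_i+a_i+G_i/\beta),$$

with distribution function $Q$. By Section 2.2, $Y$ has the law of $m(F_\beta+G/\beta)$, and the maximizer $I$ is a Gibbs sample.

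Conditionally on $(G_i)$, we are in the setting of Proposition 5.1, with $\mathsf e=X_I/m$. The conditional mean of $(\mathsf e-1)_+$ tends to zero in probability. Since the proposition holds along every sequence, the corresponding conditional integral tends to zero in probability. It is bounded by one and $S$ is concave, so averaging gives

$$\int(Q'-S(Q))_+\,du\to0 .$$

Write $Y=q(G)$ in law, with $q$ nondecreasing. The derivative of $-\log(-\log Q)$ is $Q'/S(Q)$. For fixed $w<w'$, it follows that

$$w'-w=\int_{q(w)}^{q(w')}\frac{Q'}{S(Q)}\,du\le q(w')-q(w)+o(1),$$

because $S(Q)$ is bounded below on this interval in terms of $w$ and $w'$ only.

Let $G'$ be an independent copy of $G$. Fatou's lemma, applied to $(q(G)-q(G'))(G-G')\ge0$, yields $\liminf\mathrm{Cov}(q(G),G)\ge\pi^2/6$. Therefore

$$\mathrm{Var}(Y)\ge\frac{\pi^2}6+\mathrm{Var}\big(q(G)-G\big)-o(1),$$

which proves both assertions. ∎

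## 6. Applications in spin glass theory

### 6.1. A linear field suffices for positivity

**Corollary 6.1.** *For every $\varepsilon>0$, there is $\beta_0$ such that the following holds for all finite $\beta\ge\beta_0$, all $d$, and every probability measure $\nu$ on the unit ball of $\mathbb R^d$. If $\nu_g(dz)\propto e^{\beta g\cdot z}\nu(dz)$, then*

$$\mathbb E\,\nu_g^{\otimes2}\{z^1\cdot z^2\le-\varepsilon\}\le\varepsilon .$$

*Proof.* Suppose first that $\nu$ has finite support, and absorb its weights in $a$. Theorem 1.3, with $m=\beta$ and $\rho=1$, gives $\mathbb E\int(z^1\cdot z^2)_-\,d\nu_g^{\otimes2}\le\varepsilon^2$. For fixed $d$ and $\beta$, this quantity is weakly continuous in $\nu$, so the bound holds for every $\nu$. Markov's inequality concludes. ∎

### 6.2. Mixed $p$-spin models

Consider the Hamiltonian

$$H_N(\sigma)=\sum_{p\ge1}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad\sigma\in\{-1,1\}^N,\qquad\sum_pc_p^2=1,$$

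to which an arbitrary deterministic function may be added. Let $Z_N(\beta)$ be its partition function and $R_{12}=\sigma^1\cdot\sigma^2/N$.

**Proposition 6.2.** *Fix $0<\beta<\infty$.*

1. *Suppose that $\sum_pc_p^2s^p\ge0$ on $[-1,1]$, as in the Sherrington–Kirkpatrick model. Then, for every $N$, $\mathrm{Var}(\log Z_N)$ is at least its value in the REM with $2^N$ energies of variance $N$.*
2. *Suppose that $c_p\ne0$ for some odd $p$. Then $\mathbb E\langle(R_{12})_-\rangle\to0$ as $N\to\infty$.*

*Proof.* The first point is Theorem 1.1 at inverse temperature $\beta\sqrt N$. For the second, condition on all terms except the one of degree $p$, and absorb them in $a$. Theorem 1.3, with $m=\beta|c_p|\sqrt N$, gives $\mathbb E\langle(R_{12}^p)_-\rangle\to0$. ∎

*Remark.* Chen [Che, Theorem 8] proved the second point at zero field, with exponential bounds, for convex mixtures that satisfy a monotonicity condition. His assumptions exclude the pure odd $p$-spin models.

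### 6.3. A lower bound from the pressure

**Proposition 6.3.** *Let $H_N$ be centered Gaussian Hamiltonians on finite sets, with constant variance $N$ and arbitrary correlations. Assume that $N^{-1}\mathbb E\log Z_N$ converges to a finite function $\mathcal P$ near $\beta>0$, and that the right derivative $\mathsf u=\mathcal P'(\beta+)$ is positive. Then*

$$\liminf_{N\to\infty}\mathrm{Var}\big(\log Z_N(\beta)\big)\ge\frac{\pi^2}6\Big(\frac{\beta^2}{\mathsf u^2}-1\Big).$$

*Proof.* For $\varepsilon>0$, Jensen's inequality gives

$$\big\langle(H_N/N-\mathsf u)_+\big\rangle\le\frac{\log2}{\varepsilon N}+\Big(\frac{\log Z_N(\beta+\varepsilon)-\log Z_N(\beta)}{\varepsilon N}-\mathsf u\Big)_+ .$$

By Poincaré's inequality, $N^{-1}\log Z_N\to\mathcal P$ in $L^1$. Letting $N\to\infty$ and then $\varepsilon\to0$, we see that the mean of the left-hand side tends to zero. Apply Theorem 1.2 to $X=H_N/\sqrt N$, at inverse temperature $\beta\sqrt N$, with $m=\mathsf u\sqrt N$. ∎

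*Remark.* The bound is informative when $\mathsf u<\beta$. In the frozen phase of the REM, $\mathsf u=\sqrt{2\log2}$, and the normalized partition function converges to a positive stable law of index $\mathsf u/\beta$ [BKL]. The variance of the logarithm of this law is exactly the right-hand side above. Particular models may fluctuate much more. We do not know the exact minimizer of the variance for fixed $n$ when negative correlations are allowed.
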